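\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Active Linear Regression for General Norms:\\ A Staircase of Phase Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In active linear regression, an algorithm knows $A\in\R^{n\times d}$, reads a few entries of $b\in\R^n$, and must minimize $\|Ax-b\|$ up to a factor $\alpha$. The problem is well understood for $\ell_p$ norms, through methods that need the loss to be a sum over coordinates. We study arbitrary monotone norms, and show that the query complexity has a phase transition at every integer $\alpha\ge3$.

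For monotone norms of cotype $q$ and $k+2<\alpha<k+3$, the worst-case non-adaptive query complexity is independent of $n$ and equals
\[
d^{\,1+\frac{q/2}{1+1/q+\dots+1/q^{k-1}}}
\]
up to one factor of $\log d$. For $\alpha<3$, even adaptive algorithms can need $\Omega(n)$ queries. A staircase appears already for norms within a constant factor of $\ell_2$, where the answer is $\tilde\Theta(d^{1+1/k})$.

A second round of queries removes the steps. It gives a $(3+\eps)$-approximation with $\tilde O(d^{(q+1)/2})$ queries, and with an optimal $\tilde O(d^{q/2})$ queries for smooth norms.

Finally, we classify the norms for which active regression is feasible. Every monotone norm has query complexity either $d^{O(1)}$ or $2^{\Omega(d)}$. Among symmetric norms, only the $\ell_p$ norms admit a $(1+\eps)$-approximation with $o(n)$ queries for every $\eps$.
\end{abstract}

\section{Introduction}

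When labels are expensive, one would like to fit a linear model to $n$ data points after paying for only a few of their labels. Musco, Musco, Woodruff, and Yasuda \cite{MMWY22} pose this task for a general norm, with no assumption on the labels.

\begin{problem}\label{prob}
Given a norm $\|\cdot\|$ on $\R^n$, a matrix $A\in\R^{n\times d}$, a factor $\alpha>1$, and query access to the entries of $b\in\R^n$, output $\tilde x\in\R^d$ such that with probability at least $99/100$,
\[
\|A\tilde x-b\|\le\alpha\cdot\OPT,\qquad \OPT:=\min_{x}\|Ax-b\|.
\]
\end{problem}

The cost of an algorithm is its number of queries. It is \emph{non-adaptive} if it chooses all of them before seeing any label.

The norm has to respect the coordinates in some way. For $|\sum_iy(i)|+\zeta\|y\|_2$ with tiny $\zeta$, fitting a single constant already takes $\Omega(n)$ queries. We only ask that the norm be \emph{monotone}: $\|y\|\le\|z\|$ whenever $|y(i)|\le|z(i)|$ for all $i$. This covers Orlicz, Lorentz, top-$k$, group, and cascaded norms, and all of their sums and maxima. For which of these norms can Problem~\ref{prob} be solved, to what accuracy, and at what cost?

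\subsection{Prior Work}

\noindent\textbf{$\ell_p$ Norms.} A $(1+\eps)$-approximation takes $\Theta(d/\eps)$ queries for $\ell_2$ \cite{CP19} and $\tilde\Theta(d/\eps^2)$ for $\ell_1$ \cite{CD21,PPP21}.\footnote{$\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors. In our results these do not involve $n$.} The work \cite{MMWY22} treats every $p$ and obtains the optimal dependence $d^{\max(1,p/2)}$. Woodruff and Yasuda \cite{WY23} sharpen the dependence on $\eps$ for $p>2$. Recent papers remove logarithmic factors from the underlying embeddings \cite{RR26,PT26}, and allow constraints \cite{GKM26} or link functions \cite{ILTW26}.

\medskip
\noindent\textbf{Other Losses.} Active algorithms for $M$-estimators appear in \cite{MMWY22}, and near-linear sparsifiers for many such losses in \cite{JLLS24}. Sampling results are also known for Orlicz norms \cite{SWY19,MMWY22,KT24} and sums of norms \cite{JLLS23}. All of these estimate a sum by reweighting some of its terms. For general symmetric norms, \cite{SWY19} give a sketching algorithm that reads all of $b$, and they ask what can be done for general norms. We know of no earlier bounds for Problem~\ref{prob} under general monotone norms.

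\subsection{Our Contributions}

We measure a norm by two standard properties. Write $y|_T$ for $y$ with its entries outside $T$ set to zero.

\begin{definition}\label{def:reg}
Let $p\in\{1,2\}$, $2\le q<\infty$, and $K\ge1$. A monotone norm is \emph{$(p,q,K)$-regular} if:
\begin{enumerate}
\item (Lower $q$-estimate.) $\sum_j\|y|_{T_j}\|^q\le K^q\|y\|^q$ for all $y$ and all disjoint sets $T_j$.
\item (Smoothness.) Some norm $\|\cdot\|_\circ$ with $\|\cdot\|_\circ\le\|\cdot\|\le K\|\cdot\|_\circ$ satisfies, for all $y,z$,
\[\|y+z\|_\circ^p+\|y-z\|_\circ^p\le2\|y\|_\circ^p+2K^p\|z\|_\circ^p.\]
\end{enumerate}
\end{definition}

Every norm satisfies the second condition with $p=1$, so $p=1$ is the general case. The first condition follows from cotype $q$. It holds for nested $\ell_r$ sums with all $r\le q$, and for Orlicz norms with growth of degree at most $q$. The case $p=2$ contains $\ell_q$ and $\ell_q(\ell_2)$, which are subspaces of $L_q$ \cite{BCL94}, and all monotone norms equivalent to them.

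\paragraph{The Optimal Trade-off.} Put $S_0=0$, and for $k\ge1$ let
\[
S_k=1+\frac pq+\dots+\Big(\frac pq\Big)^{k-1},\qquad e_k=1+\frac{q}{2S_k}.
\]

\begin{theorem}[Main Result]\label{thm:main}
Fix $p,q$, an integer $k\ge1$, and $\alpha$ with $k+2<\alpha<k+3$.
\begin{enumerate}
\item[(a)] For every $(p,q,K)$-regular norm and every $A$, a non-adaptive algorithm solves Problem~\ref{prob} with $O(d^{e_k}\log^pd)$ queries. The constant depends only on $q,K,\alpha$.
\item[(b)] There is $K$ such that for every large $d$, some $(p,q,K)$-regular norm and some $A$ force every non-adaptive algorithm to make $\Omega(d^{e_k})$ queries.
\item[(c)] For every factor below $3$, there are $K$ and $d$ such that for infinitely many $n$, some monotone norm within a factor $K$ of $\ell_2^n$ and some $A$ force every algorithm, even an adaptive one, to make $\Omega(n)$ queries.
\end{enumerate}
\end{theorem}

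So the exponent is constant between consecutive integers and drops at each of them (Table~\ref{tab}). The hard norms are equivalent to $\ell_q(\ell_p)$. The theorem therefore remains true if the lower $q$-estimate is replaced by cotype $q$.

\begin{table}[h]
\centering
\caption{Worst-case query complexity, up to logarithmic factors. The first five columns are for non-adaptive algorithms and are tight. The last is an upper bound, and is tight in the last two rows.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|ccccc|c|}
\hline
\textbf{Monotone norms}&$\alpha<3$&$(3,4)$&$(4,5)$&$(5,6)$&$\alpha\to\infty$&two rounds, $3+\eps$\\\hline
cotype $2$&$n$&$d^2$&$d^{5/3}$&$d^{11/7}$&$d^{3/2}$&$d^{3/2}$\\
cotype $4$&$n$&$d^3$&$d^{13/5}$&$d^{53/21}$&$d^{5/2}$&$d^{5/2}$\\
equivalent to $\ell_2$&$n$&$d^2$&$d^{3/2}$&$d^{4/3}$&$d$&$d$\\
equivalent to $\ell_4$&$n$&$d^3$&$d^{7/3}$&$d^{15/7}$&$d^2$&$d^2$\\\hline
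\end{tabular}
\end{table}

\paragraph{The Power of a Second Round.} The optimal algorithms for $\ell_p$ are non-adaptive. For general norms, one more round gives the best approximation factor and the limiting exponent at the same time.

\begin{theorem}\label{thm:two}
For every $(p,q,K)$-regular norm, every $A$, and $\eps\in(0,1)$, a $(3+\eps)$-approximation can be found with two rounds of queries, using $d^{1+(q-p)/2}(K\eps^{-1}\log d)^{O_q(1)}$ queries in total.
\end{theorem}

For $p=2$ the bound is $\tilde O(d^{q/2})$, which no number of rounds can improve even for $\ell_q$ (Section~\ref{sec:zo}). For norms equivalent to $\ell_2$, the second round lowers the cost from $d^2$ to $\tilde O(d)$.

\paragraph{Which Norms Are Feasible.} The next two results concern a fixed norm on finitely supported sequences, with $n$ arbitrary.

\begin{theorem}[Zero--One Law]\label{thm:zo}
For every monotone norm, exactly one of the following holds.
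\begin{enumerate}
\item For every $\alpha>3$, Problem~\ref{prob} can be solved with $d^{O(1)}$ non-adaptive queries.
\item For every $\alpha>1$, Problem~\ref{prob} needs $2^{\Omega(d/\alpha^2)}$ queries, even adaptively.
\end{enumerate}
The first case occurs exactly when the norm has a lower $q$-estimate for some finite $q$.
\end{theorem}

A monotone norm is \emph{symmetric} if it is invariant under permutations of the coordinates.

\begin{theorem}[Rigidity]\label{thm:rigid}
If a symmetric norm is not a multiple of $\ell_r$ for any $1\le r<\infty$, then for some $\eps>0$ a $(1+\eps)$-approximation needs $\Omega(n)$ queries, even adaptively and with $d=1$.
\end{theorem}

Thus the relative error guarantee of \cite{MMWY22} extends to no other symmetric norm.

\subsection{Technical Approach}

\paragraph{Sensitivities Without a Sum.} A general norm has no terms to which sensitivities could be attached, so we work with sets of rows. A minimax argument gives weights $\pi$ such that a set of weight $\rho$ carries at most an $O(\sqrt d\rho^{1/q})$ fraction of the norm of any $Ax$. In dimension one this is a form of Pisier's factorization theorem \cite{Pis86}. We then show that about $d\rho^{p/q}$ bits describe a unit vector $Ax$ on all sets of weight $\rho$ at once. This uses the shift proof of the dual Sudakov inequality \cite{BLM89}, with a log-concave measure as in \cite{JLLS23}.

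\paragraph{Where the Integers Come From.} As in \cite{MMWY22}, we first subtract a constant factor solution. Ours uses trimmed means \cite{LM21} and a smoothing step in the spirit of \cite{CG17}. By the minimax theorem we may then assume that $b$ comes from a known prior.

After $m$ samples, each label is nearly independent of a given $t$-bit description of the optimum, except on a set of weight about $t/m$. This is the pinning argument of \cite{Mon08,RT12}. Outside the exceptional set, a trimmed posterior mean of the labels is within $\OPT$ of the optimum. Inside it, a shorter description suffices, and we repeat. The exceptional weights obey
\[
\rho_0=1,\qquad\rho_j=d\rho_{j-1}^{p/q}/m,
\]
and we can stop once $\rho_k=d^{-q/2}$. This gives $m=d^{e_k}$. Each of the $k$ levels costs $\OPT$. Returning to the column span and comparing with $b$ cost $\OPT$ each, as in the factor $3$ for density estimation \cite{Yat85,BKM19}.

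\paragraph{Lower Bounds.} We make every one of these losses real. Each level of the hard instance hides a codeword among decoys, and the previous level's codeword is the key that reveals it. The errors of the optimum on different levels are never counted together, while the errors of the algorithm add up.

\subsection{Conclusions and Future Directions}

We determine the worst-case non-adaptive exponent at every non-integer $\alpha$. These are results on query complexity only: our algorithms solve large minimax problems, and we claim no polynomial running time. The hard norms are built for the purpose and depend on $\alpha$, so particular norms may be easier. We leave open the integer values of $\alpha$, and the adaptive exponent for $p=1$, which lies between $q/2$ and $(q+1)/2$.

\section{Preliminaries}\label{sec:prelim}

In Sections~\ref{sec:prelim}--\ref{sec:two} the norm is $(p,q,K)$-regular and $d\ge2$. Let $V\ne\{0\}$ be the column span of $A$, let $B$ be its unit ball, and let $v^*\in V$ be a closest point to $b$. Absolute values and inequalities between vectors are entrywise. The dual norm $\|\cdot\|_*$ is also monotone.

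\subsection{Sensitivities for Monotone Norms}

\begin{lemma}\label{lem:rand}
Let $T$ be a random set with $\Pr[i\in T]\le\rho$ for all $i$. For every fixed $y$, we have $(\E\|y|_T\|^q)^{1/q}\le4K\rho^{1/q}\|y\|$.
\end{lemma}
\begin{proof}
Take $N=\lceil1/(2\rho)\rceil$ independent copies $T_1,\dots,T_N$, and let $T_j'=T_j\setminus\bigcup_{l\ne j}T_l$. Given $T_j$, each of its elements lies in $T_j'$ with probability at least $1/2$. Jensen's inequality and monotonicity give $\E\|y|_{T_j'}\|^q\ge2^{-q}\E\|y|_T\|^q$. The $T_j'$ are disjoint, so $N2^{-q}\E\|y|_T\|^q\le K^q\|y\|^q$.
\end{proof}

\begin{lemma}\label{lem:sens}
Let $W$ be a subspace of dimension at most $d'$ and let $\rho>0$. There is a probability vector $\pi$ such that $\|v|_T\|\le4K\sqrt{d'}\rho^{1/q}\|v\|$ for all $v\in W$ and all $T$ with $\pi(T)\le\rho$.
\end{lemma}
\begin{proof}
Call $T$ heavy if some unit vector $v\in W$ violates the inequality. Suppose no $\pi$ gives every heavy set weight more than $\rho$. By the minimax theorem, there is a random heavy set $T$ with $\Pr[i\in T]\le\rho$ for all $i$. Let $v$ be its violating vector. Choose $u$ supported on $T$ with $\|u\|_*\le1$ and $\ip uv=\|v|_T\|$.

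Let $v'$ be an independent copy of $v$. Apply Cauchy--Schwarz in a basis of the span of the possible $v$'s in which $v$ has identity second moment matrix. This gives
\[
\E\ip uv\le\sqrt{d'}\,(\E\ip u{v'}^2)^{1/2}\le\sqrt{d'}\,(\E\|v'|_T\|^q)^{1/q}\le4K\sqrt{d'}\rho^{1/q},
\]
where we used $q\ge2$ and Lemma~\ref{lem:rand}. This contradicts heaviness.
\end{proof}

\subsection{The Sampling Distribution and Nets}

Fix $k\ge1$ and $\eps\in(0,1)$. Let $\delta=10^{-3}$ and $\eta=c_0\eps/k^2$ for a small absolute constant $c_0$. For a large constant $C_q$, set
\[
\rho=\Big(\frac{\eta}{4K\sqrt d}\Big)^q,\qquad\rho_j=\rho^{S_j/S_k}\quad(0\le j\le k),\qquad\lambda=C_q\log\frac1\rho,
\]
and for $1\le j\le k$ set
\[
\theta_j=4K\rho_{j-1}^{1/q},\qquad\sigma_j=\frac{\eta}{10\lambda\theta_j},\qquad t_j=d\Big(\frac{K^2}{\sigma_j}\Big)^p.
\]
Write $m_*$ for any quantity bounded by $\poly(Kk/\eps)\,d^{e_k}\log^pd$, where the polynomial depends only on $q$. Since $\rho_{j-1}\ge\rho$ and $S_j-(p/q)S_{j-1}=1$,
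\begin{equation}\label{eq:t}
t_j\ge\lambda\qquad\text{and}\qquad t_j/\rho_j\le m_*.
\end{equation}

\begin{lemma}\label{lem:noise}
There are a vector $F\ge0$ with $\|F\|\le1$ and probability measures $\gamma_1,\dots,\gamma_k$ on $V$ such that:
\begin{enumerate}
\item $\gamma_j(v+S)\ge e^{-t_j}\gamma_j(S)$ for all $v\in B$ and all Borel sets $S=-S$ in $V$.
\item If $g\sim\gamma_j$, then $\E|g|=\sigma_jF$ and $\Pr[|g(i)|>x\sigma_jF(i)]\le Ce^{-x/C}$ for all $i$ and $x>0$, with $C$ absolute.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Phi(g)=(\|g\|_\circ/K)^p$, and let $\gamma_j$ have density proportional to $e^{-t_j\Phi}$. For $v\in B$, smoothness gives $\Phi(g+v)+\Phi(g-v)\le2\Phi(g)+2$. Hence the average of $e^{-t_j\Phi(g+v)}$ and $e^{-t_j\Phi(g-v)}$ is at least $e^{-t_j}e^{-t_j\Phi(g)}$. Integrating over $S$ proves the first item.

The variable $t_j\Phi(g)$ has a Gamma law with mean $\dim(V)/p$, so $\E\|g\|\le K^2(d/t_j)^{1/p}=\sigma_j$. By scaling, $F=\E|g|/\sigma_j$ does not depend on $j$, and $\|F\|\le1$. The tail bound is Borell's inequality \cite{Bor74}: a linear functional $X$ of a log-concave vector has $\Pr[|X|>x\E|X|]\le Ce^{-x/C}$.
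\end{proof}

Apply Lemma~\ref{lem:sens} to $V$ with parameter $\rho$, and to the span of $F$ with each of $\rho_1,\dots,\rho_{k-1}$. Let $\pi$ be the sum of these $k$ vectors. A \emph{sample} is an independent index drawn from $\pi/k$. Define the monotone seminorms
\[
\|y\|_{(1)}=\|y\|,\qquad\|y\|_{(j)}=\max_{\pi(T)\le\rho_{j-1}}\|y|_T\|\quad(2\le j\le k+1).
\]
By construction,
\begin{equation}\label{eq:pi}
\|F\|_{(j)}\le\theta_j\quad(1\le j\le k),\qquad\|v\|_{(k+1)}\le\eta\|v\|\quad(v\in V).
\end{equation}

\begin{lemma}\label{lem:net}
For $1\le j\le k$, the ball $B$ contains an $\eta$-net $\mathcal N_j$ of itself in $\|\cdot\|_{(j)}$ with $|\mathcal N_j|\le2e^{t_j}$.
\end{lemma}
\begin{proof}
Let $g\sim\gamma_j$ and $T_x=\{i:|g(i)|>x\sigma_jF(i)\}$. Almost surely $|g|\le\sigma_j(\lambda F+\int_\lambda^\infty F|_{T_x}\,dx)$. By \eqref{eq:pi} and Lemma~\ref{lem:rand},
\[
\E\|g\|_{(j)}\le\sigma_j\Big(\lambda\theta_j+\int_\lambda^\infty4K(Ce^{-x/C})^{1/q}dx\Big)\le\sigma_j(\lambda+1)\theta_j\le\eta/5.
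\]
So $S=\{g:\|g\|_{(j)}\le\eta/2\}$ has measure at least $1/2$. If points of $B$ are pairwise more than $\eta$ apart, their translates of $S$ are disjoint, and each has measure at least $e^{-t_j}/2$. Take a maximal such set of points.
\end{proof}

\section{Upper Bound for Non-Adaptive Algorithms}

\subsection{Constant Factor Approximation}

\begin{lemma}\label{lem:const}
From the labels of $m_1\le m_*$ samples one can find $v_0\in V$ such that $\|v_0-v^*\|\le12k\cdot\OPT$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $r_j=\lceil6t_j+6\log(50k/\delta)\rceil$ and $m_1=\lceil\max_j3kr_j/(\eta\rho_j)\rceil$.

\paragraph{Trimmed Sums.} For $u\ge0$, give a sample $i$ the value $ku(i)|y(i)|/(m_1\pi(i))$. Let $M_r(u,y)$ be the sum of the $m_1$ values after dropping the $r$ largest. Then $M_{r+r'}(u,y+y')\le M_r(u,y)+M_{r'}(u,y')$. Let
\[
\Psi_j(u,y)=\sum_i\min\{u(i)|y(i)|,\ \pi(i)/\rho_j\}.
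\]
For fixed $u,y$ and $r=r_j$, we claim that
\begin{align}
M_r(u,y)&\le2\ip u{|y|}&&\text{except with probability }2e^{-r/6},\label{eq:up}\\
M_{3r}(u,y)&\ge\Psi_j(u,y)/2-\eta&&\text{except with probability }e^{-r/6}.\label{eq:low}
\end{align}
For \eqref{eq:up}, put $\mu=\ip u{|y|}$ and cap the values at $2\mu/r$. The expected number of values above the cap is at most $r/2$, and the capped sum has mean at most $\mu$. By Chernoff bounds, each exceeds twice this bound with probability at most $e^{-r/6}$.

For \eqref{eq:low}, cap the values at $k/(m_1\rho_j)\le\eta/(3r)$. The capped sum has mean $\Psi_j(u,y)$, and dropping $3r$ terms loses at most $\eta$. We may assume that the mean is at least $2\eta$, and then a Chernoff bound applies.

\paragraph{The Estimator.} Let $U_j=\{u\ge0:\|u\|_*\le1,\ \ip uF\le\theta_j\}$. For $z\in V$, let $u_j(z)$ be the maximizer of the concave function $\Psi_j(\cdot,z)$ on $U_j$ with least Euclidean norm. Define
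\[
N(y)=\max_j\ \min\big\{a\ge0:\ \gamma_j\{z:M_{r_j}(u_j(z),y)>a\}\le e^{-t_j}/10\big\}.
\]
This function is continuous and homogeneous, and it depends only on the sampled entries of $y$. Let $v_0$ minimize $N(b-v)$ over $v\in V$.

Call $z$ \emph{$j$-bad} if, with $u=u_j(z)$, either \eqref{eq:up} fails for $y=b-v^*$ or $y=F$, or \eqref{eq:low} fails for $y=z$. A fixed $z$ is $j$-bad with probability at most $5e^{-r_j/6}$. By Markov's inequality, with probability at least $1-\delta$ the $j$-bad set has $\gamma_j$-measure at most $e^{-t_j}/10$ for every $j$. Assume this. Then $N(b-v^*)\le2\OPT$. It remains to show that
\begin{equation}\label{eq:sep}
N(y)+N(y')\ge\|y-y'\|/(3k)\qquad\text{whenever }y-y'\in V.
\end{equation}
This implies that the minimizer exists and that $\|v_0-v^*\|\le3k\cdot4\OPT$.

\paragraph{Proof of \eqref{eq:sep}.} Scale so that $v=y-y'$ has norm $1$. Choose $u^*\ge0$ with $\|u^*\|_*=\ip{u^*}{|v|}=1$. Let $T_0=[n]$, and let $T_j=\{i:u^*(i)|v(i)|>\pi(i)/\rho_j\}$ for $j\ge1$. These sets decrease, and $\pi(T_j)\le\rho_j$. By \eqref{eq:pi}, $T_k$ contributes at most $\eta$ to $\ip{u^*}{|v|}$. So for some $j$, the restriction $u$ of $u^*$ to $T_{j-1}\setminus T_j$ has $\Psi_j(u,v)\ge1/k-\eta$. Also $u\in U_j$, by \eqref{eq:pi}.

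Let $S$ be the symmetric set of all $g\in V$ such that $\ip u{|g|}\le\eta$ and $|g(i)|\le\eta F(i)/\theta_j$ for every sampled $i$. By Lemma~\ref{lem:noise}, the first condition fails with $\gamma_j$-probability at most $\sigma_j\theta_j/\eta\le1/10$. The second fails with probability at most $m_1Ce^{-10\lambda/C}$. This is at most $1/10$ for large $C_q$, since $m_1\le\lambda^2\rho^{-O(1)}$. Thus $\gamma_j(v+S)\ge0.8e^{-t_j}$.

Hence there is $z=v+g$ with $g\in S$ that is not $j$-bad and for which $u'=u_j(z)$ satisfies $M_{r_j}(u',y)\le N(y)$ and $M_{r_j}(u',y')\le N(y')$. We have $\Psi_j(u',z)\ge\Psi_j(u,z)\ge1/k-2\eta$. Therefore
\[
\frac1{2k}-2\eta\le M_{3r_j}(u',z)\le N(y)+N(y')+\frac\eta{\theta_j}M_{r_j}(u',F)\le N(y)+N(y')+2\eta.\qedhere
\]
\end{proof}

\subsection{Reduction to a Known Prior}

Let $L=13km_1d/(\eta^3\delta)$ and $L'=(1+5\eta)L$. Let $\Gamma\subset\R^n$ be a cubic grid so fine that entrywise rounding moves a vector by at most $\eta$ in norm. Call $(b,v,s)$ a \emph{local instance} if $b\in\Gamma$, $v\in V$, $s\in[1,2L]$ is a power of $1+\eta$, and
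\[
\|b-v\|\le s,\qquad\|v\|\le\min\{12ks,L'\}.
\]

\begin{lemma}\label{lem:red}
Let $\alpha\ge3$. Suppose that for every finitely supported prior on local instances, some algorithm with $m$ queries always outputs $\hat v\in V$ with $\|\hat v\|\le L'$, and achieves $\|b-\hat v\|\le\alpha s$ with probability at least $1-6\delta$. Then Problem~\ref{prob} can be solved with factor $\alpha(1+4\eta)$, using $m+2m_1$ queries and the same number of rounds.
\end{lemma}
\begin{proof}
Only finitely many $b$ occur in local instances. For each, fix one instance with the least $s$. By the minimax theorem, a single randomized algorithm $\mathcal A$ has the stated guarantee on each of them.

Run Lemma~\ref{lem:const}, replace $b$ by $b-v_0$, and put $v=v^*-v_0$. We may assume $\|v\|\le12k\cdot\OPT$, and so $\|b\|\le13k\cdot\OPT$. Next we estimate the scale.

Let $G(i)=\max_{w\in B}|w(i)|$. An Auerbach basis of $V$ shows that $\|G\|\le d$. Let $S$ be an inclusion-maximal set with $\|G|_S\|\le\eta\pi(S)/k$. Then $\|v|_S\|\le\eta\|v\|$. By maximality, $\|G|_T\|>\eta\pi(T)/k$ for every nonempty $T$ disjoint from $S$. Draw $m_1$ new samples, and let $R$ be the largest ratio $|b(i)|/G(i)$ over sampled $i\notin S$, or $0$ if there is no such $i$.

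The set $T$ of $i\notin S$ with ratio above $m_1\|b\|/(\eta\delta)$ has $\|G|_T\|\le\eta\delta/m_1$. So it is sampled with probability at most $\delta$, and we may assume
\begin{equation}\label{eq:R1}
R\le13km_1\OPT/(\eta\delta).
\end{equation}
Now let $T'=\{i\notin S:|b(i)|\ge\eta|v(i)|\ge\eta^2\|v\|G(i)/d\}$. If $\pi(T')>\rho$, then $T'$ is sampled with probability at least $1-\delta$, and in that case $\|v\|\le dR/\eta^2$. Suppose instead that $\pi(T')\le\rho$. Each of the sets $S$, $T'$, and $\{i:|v(i)|<\eta\|v\|G(i)/d\}$ carries norm at most $\eta\|v\|$ of $v$. Elsewhere $|v|\le|b-v|/(1-\eta)$. In both cases,
\begin{equation}\label{eq:R2}
\|v\|\le\max\{(1+5\eta)\OPT,\ dR/\eta^2\}.
\end{equation}

If $R=0$, output $0$, which is a $(2+5\eta)$-approximation. Otherwise rescale $b$ so that $dR/\eta^2=L$, round it to $\Gamma$, and run $\mathcal A$. Now \eqref{eq:R1} says that $\OPT\ge1$. If $\OPT>L$, then by \eqref{eq:R2} every output of norm at most $L'$ is a $(3+10\eta)$-approximation. If $\OPT\le L$, the rounded vector belongs to a local instance with $s\le(1+\eta)^2\OPT$, and the cost is at most $\alpha s+\eta\le\alpha(1+4\eta)\OPT$. Finally, undo the scaling and add $v_0$.

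The total failure probability is at most $9\delta$. Both batches of samples can be queried together with the first round of $\mathcal A$.
\end{proof}

\subsection{Decoupling the Labels}\label{sec:dec}

Fix a prior on local instances. For $j\le k$, let $w_j$ be a point of $12ks\cdot\mathcal N_j$ closest to $v$ in $\|\cdot\|_{(j)}$, and let $Z_j=(s,w_j)$. Put $w_{k+1}=0$. By Lemma~\ref{lem:net} and \eqref{eq:pi},
\begin{equation}\label{eq:w}
\|w_j\|\le12ks,\qquad\|v-w_j\|_{(j)}\le12k\eta s\qquad(1\le j\le k+1).
\end{equation}
There are $O(\eta^{-1}\log L)\le e^\lambda$ possible values of $s$, so $Z_j$ has entropy $O(t_j)$.

Let $D$ be a list of $\ell$ samples together with their labels. Let $s_0=s_0(D)$ be the least number with $\Pr[s\le s_0\mid D]\ge\delta$. Then $\Pr[s<s_0]\le\delta$. Write $\E'$ and $\Pr'$ for conditioning on $D$ and on the event $s\le s_0$. This event is determined by $(D,Z_j)$ for each $j$.

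Let $\mu_i$ be the law of $b(i)$ under $\Pr'$, and let $\mu_i^j$ be its law given $(D,Z_j)$. With $\tau=\frac12(\eta/4K)^q$, define
\[
B_j=\{i:\TV(\mu_i^j,\mu_i)>\tau\}\quad(j\le k),\qquad B_{k+1}=\emptyset.
\]
Let $\mathcal F$ be the event that $\pi(B_j)>\rho_j$ for some $j\le k$.

\begin{lemma}\label{lem:dec}
For some $\ell\le m_*$, we have $\Pr[\mathcal F]\le\eta\delta^2$.
\end{lemma}
\begin{proof}
Let $D_\ell$ denote the first $\ell$ labeled samples. For any $m$, the chain rule gives
\[
\sum_{\ell<m}\sum_i\frac{\pi(i)}k\,I(b(i);Z_j\mid D_\ell)=I(D_m;Z_j)=O(t_j).
\]
So for some $\ell<m$, the list $D=D_\ell$ satisfies
\[
\sum_j\frac1{\rho_j}\sum_i\pi(i)I(b(i);Z_j\mid D)=O\Big(\frac km\sum_j\frac{t_j}{\rho_j}\Big).
\]
Let $\nu_i$ be the law of $b(i)$ given $D$. Pinsker's inequality gives $\E\,\TV(\mu_i^j,\nu_i)^2\le I(b(i);Z_j\mid D)/2$. Since $\mu_i=\E'\mu_i^j$, convexity gives $\TV(\mu_i,\nu_i)^2\le\delta^{-1}\E[\TV(\mu_i^j,\nu_i)^2\mid D]$. Together these yield
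\[
\Pr[i\in B_j]\le2I(b(i);Z_j\mid D)/(\delta\tau^2).
\]
Now use $\Pr[\mathcal F]\le\sum_j\E\pi(B_j)/\rho_j$ and \eqref{eq:t}.
\end{proof}

Fix this $\ell$. Partition $[n]$ into $P_1,\dots,P_{k+1}$ by placing $i$ in $P_j$ for the least $j$ with $i\notin B_j$. For $j\ge2$ we have $P_j\subseteq B_{j-1}$. So outside $\mathcal F$,
\begin{equation}\label{eq:P}
\|y|_{P_j}\|\le\|y\|_{(j)}\qquad\text{for all $y$ and $1\le j\le k+1$}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Given the prior, the algorithm queries $D$ and outputs $\hat v=\E'v$, or $0$ if $D$ is impossible under the prior. Clearly $\|\hat v\|\le L'$. We compare both $v$ and $\hat v$ with the vector $c$ of trimmed means,
\[
c(i)=\frac1{1-2\tau}\int_\tau^{1-\tau}Q_i(x)\,dx,
\]
where $Q_i$ is the quantile function of $\mu_i$.

\begin{lemma}\label{lem:c1}
Outside $\mathcal F$, we have $\|(c-v)|_{P_j}\|\le(1+O(k\eta))s$ for each $j\le k$.
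\end{lemma}
\begin{proof}
Let $i\notin B_j$, and let $Q$ be the quantile function of $\mu_i^j$. Then $Q(x+\tau)\ge Q_i(x)\ge Q(x-\tau)$ for $\tau<x<1-\tau$. For any $a\in\R$, integrating $Q-a$ over $(2\tau,1)$ and $a-Q$ over $(0,1-2\tau)$ gives
\[
(1-2\tau)|c(i)-a|\le\int_0^1|Q(x)-a|\,dx.
\]
Take $a=w_j(i)$, which is determined by $Z_j$. On $P_j$ we obtain
\[
(1-2\tau)|c-w_j|\le\E\big[|b-v|\bigm|D,Z_j\big]+\E\big[|v-w_j|\bigm|D,Z_j\big].
\]
Since $s$ is part of $Z_j$, the first term has norm at most $s$. By \eqref{eq:w}, the second term and $v-w_j$ both have $\|\cdot\|_{(j)}$ at most $12k\eta s$. Apply \eqref{eq:P}.
\end{proof}

\begin{lemma}\label{lem:c2}
If $\Pr'[\mathcal F]\le\eta$, then $\|c-\hat v\|\le(1+O(k^2\eta))s_0$.
\end{lemma}
\begin{proof}
Let $\phi_i:\R\to[0,1]$ select the middle $1-2\tau$ of the mass of $\mu_i$, splitting atoms if needed. Thus $\E'\phi_i(b(i))=1-2\tau$ and $\E'[\phi_i(b(i))b(i)]=(1-2\tau)c(i)$. With $\psi(i)=\phi_i(b(i))-(1-2\tau)$,
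\[
(1-2\tau)(c(i)-\hat v(i))=\E'[\phi_i(b(i))(b(i)-v(i))]+\E'[\psi(i)v(i)].
\]
The first terms form a vector of norm at most $s_0$. For the second terms, note that $|\psi(i)|\le1$ and $\E'|\psi(i)|\le4\tau$. So $\E[|\psi(i)|\mid D,Z_j]\le5\tau$ whenever $i\notin B_j$. We bound $|v|$ on $P_j$ by $|w_j|+|v-w_j|$, and use that $w_j$ and $B_j$ are determined by $(D,Z_j)$. Entrywise,
\[
\E'|\psi v|\le5\tau\sum_{j\le k}\E'|w_j|+\sum_{j\le k+1}\E'\big|(v-w_j)|_{P_j}\big|.
\]
By \eqref{eq:w}, the first sum contributes norm $O(k^2\tau)s_0$. Each vector $(v-w_j)|_{P_j}$ has norm at most $12k\eta s$ outside $\mathcal F$, and at most $24ks$ always. So the second sum contributes $O(k^2\eta)s_0$.
\end{proof}

We have $\Pr'[\mathcal F]\le\Pr[\mathcal F\mid D]/\delta$. By Lemma~\ref{lem:dec} and Markov's inequality, this is at most $\eta$ except with probability $\delta$. So with probability at least $1-3\delta$, both lemmas apply and $s_0\le s$. As $v-\hat v\in V$, \eqref{eq:pi} and \eqref{eq:P} then give
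\[
\|v-\hat v\|\le\eta\|v-\hat v\|+\sum_{j\le k}\|(v-c)|_{P_j}\|+\|c-\hat v\|\le\eta\|v-\hat v\|+(k+1+O(k^2\eta))s.
\]
Hence $\|b-\hat v\|\le(k+2+O(k^2\eta))s$. Lemma~\ref{lem:red} now gives a non-adaptive $(k+2+\eps)$-approximation with $m_*$ queries. \qed

\section{Upper Bound for Two Rounds}\label{sec:two}

We prove Theorem~\ref{thm:two}. Fix a prior and keep the notation of Section~\ref{sec:dec}. The first round learns which labels are too large to matter. Ignoring such labels is an idea of \cite{MMWY22}, but here the thresholds depend on the data.

\paragraph{First Round.} Query $D$ and set $H=\E'|b|/\tau$, so that $\|H\|\le13ks_0/\tau$. Let $T=\{i:|b(i)|>H(i)\}$. Markov's inequality gives $\Pr'[i\in T]\le\tau$. Hence $\Pr[i\in T\mid D,Z_j]\le2\tau$ for $i\notin B_j$. Lemma~\ref{lem:rand}, applied conditionally on $(D,Z_j)$, shows that
\[
\E\big[\|w_j|_{T\setminus B_j}\|/s\big]\le12k\eta.
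\]
By Markov's inequality, \eqref{eq:w}, and \eqref{eq:P}, with probability at least $1-3\delta$ we have $s_0\le s$ and
\[
\|v|_T\|\le\sum_{j\le k}\|w_j|_{T\setminus B_j}\|+\sum_{j\le k+1}\|(v-w_j)|_{P_j}\|=O(k^2\eta)s.
\]
In that case $\tilde b=b|_{[n]\setminus T}$ satisfies $\|\tilde b-v\|\le(1+O(k^2\eta))s$. Also $|\tilde b|\le H$, and one query to $b$ reveals the corresponding entry of $\tilde b$.

\paragraph{Second Round.} Choose a set $\mathcal U$ of at most $(3/\eta)^d$ dual unit vectors with $\max_{u\in\mathcal U}|\ip uw|\ge(1-\eta)\|w\|$ for all $w\in V$. Put $\zeta=\eta\tau/(13k)$ and $\rho'=(\zeta/4K)^q$. Let $\pi'$ come from Lemma~\ref{lem:sens} for the span of $H$ and $\rho'$.

For $u\in\mathcal U$, the set $T_u=\{i:|u(i)|H(i)>\|H\|\pi'(i)/\rho'\}$ has $\pi'(T_u)\le\rho'$. So it contributes at most $\zeta\|H\|$ to $\ip u{\tilde b}$. For $i\sim\pi'$, the variable $\mathbf 1[i\notin T_u]\,u(i)\tilde b(i)/\pi'(i)$ is an unbiased estimate of the remainder, and it is bounded by $\|H\|/\rho'$. By Hoeffding's inequality, $\poly(Kk/\eps)\,d$ draws give numbers $a_u$ such that, with probability at least $1-\delta$,
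\[
|a_u-\ip u{\tilde b}|\le2\zeta\|H\|\le2\eta s_0\qquad\text{for all }u\in\mathcal U.
\]
Output the $\hat v\in V$ with $\|\hat v\|\le L'$ that minimizes $\max_u|\ip u{\hat v}-a_u|$. Since $v$ is a candidate, $(1-\eta)\|\hat v-v\|\le2(\|\tilde b-v\|+2\eta s)$. Thus $\|b-\hat v\|\le(3+O(k^2\eta))s$.

Lemma~\ref{lem:red} gives a $(3+\eps)$-approximation with $m_*$ queries, for every $k$. Finally,
\[
e_k-\Big(1+\frac{q-p}2\Big)=\frac q2\cdot\frac{(p/q)^k}{S_k}\le\frac q{2k},
\]
so the choice $k=\lceil\log d\rceil$ proves the theorem. \qed

\section{Lower Bounds}

By Yao's principle, it suffices to defeat deterministic algorithms on a random $b$. We no longer use the parameters of Section~\ref{sec:prelim}. The notation $\|\cdot\|_{L_p}$ refers to the uniform probability measure on the coordinates.

\subsection{Lower Bounds for the Staircase}

We need good codes, and the polynomial designs of \cite{NW94}.

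\begin{lemma}\label{lem:code}
For every prime $r$ there is $c\in(0,1/r)$ such that for all large $N$, some linear code in $\F_r^N$ of dimension at most $N/r^4$ has the following properties. Distinct words agree in at most $2N/r$ positions. Any set of at most $cN$ symbols of a random word is uniformly distributed.
\end{lemma}
\begin{proof}
Take a random generator matrix with $\lfloor N/r^4\rfloor$ rows. A nonzero message yields more than $2N/r$ zeros with probability at most $e^{-2N/r^2}$. There are $e^{O(c\log(r/c))N}$ nonzero vectors of weight at most $cN$, and each is orthogonal to the code with probability $r^{-\lfloor N/r^4\rfloor}$. For small $c$, a union bound excludes both kinds of event.
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $h$ and $d_0\ge h^2$ be powers of two, with $h=1$ or $h>q$. There are $\lfloor h^q\rfloor$ linear maps $\Pi_f:\R^{d_0}\to\R^{d_0/h^p}$ with linear right inverses $E_f$ such that $\|\Pi_{f'}E_fy\|_{L_p}\le(q/h)\|y\|_\infty$ whenever $f'\ne f$.
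\end{lemma}
\begin{proof}
For $h=1$ use the identity. Otherwise index $\R^{d_0}$ by $\F_h\times\F_h\times[d_0/h^2]$, and let $f$ range over $\lfloor h^q\rfloor$ polynomials of degree less than $\lceil q\rceil$. For $p=1$, let $\Pi_fx$ list the entries $x(a,f(a),i)$. For $p=2$, let it list their averages over $a$. Let $E_fy$ place $y$ on the graph of $f$, repeated along $a$ if $p=2$, with zeros elsewhere. Two graphs share fewer than $q$ points, which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Let $k\ge0$ and $\alpha<k+3$. The case $k=0$ will give (c). Fix a prime $r$ that is large in terms of $k,q,\alpha$, and then a power of two $n_*$ that is large in terms of $r$.

Let $d_0=n_*4^u$, with $u$ maximal subject to $(k+1)r^{k+1}d_0\le d$. Set $h_0=1$ and $h_j=2^{\lfloor uS_j/S_k\rfloor}$ for $1\le j\le k$. Let $n_j=d_0/h_j^p\ge n_*$. For $1\le j\le k$,
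\begin{equation}\label{eq:balance}
n_{j-1}h_j^q=\Theta(d^{e_k}).
\end{equation}
For a query budget $m$, let $n_{-1}\ge\max\{d_0,2m/c\}$ be a power of two. For $-1\le j\le k$, let $\mathcal C_j$ be a code of length $n_j$ from Lemma~\ref{lem:code}. We extend its words periodically.

\paragraph{The Matrix.} Level $j\in\{0,\dots,k\}$ has one \emph{block} for each index $f$ in Lemma~\ref{lem:blocks} with $h=h_j$. The rows of this block are
\[
(j,f,l,a,t),\qquad l\in\mathbb Z_{n_{j-1}},\quad a\in\F_r^{k-j+1},\quad t\in\F_r.
\]
The unknown $x$ consists of vectors $x_{j,a}\in\R^{d_0}$. We restrict it to the subspace on which $x_{j,a}$ sums to zero over the first symbol of $a$, for every $j$ and every choice of the other symbols. This subspace has dimension at most $d$. Define
\[
(Ax)(j,f,l,a,t)=(\Pi_fx_{j,a})(l\bmod n_j).
\]

\paragraph{The Norm.} A \emph{key} $\omega$ consists of a block $f_j$ on each level and words $g_j\in\mathcal C_j$ for $-1\le j\le k$. Write $w_j(l)=(g_j(l),\dots,g_k(l))$, and let
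\[
\Lambda_\omega(y)=\sum_{j=0}^k\ \frac1{n_{j-1}}\sum_{l\in\mathbb Z_{n_{j-1}}}\big|y(j,f_j,l,w_j(l),g_{j-1}(l))\big|.
\]
Let $\|y\|_\circ$ be $1/r$ times the $\ell_q$ norm of the list of $L_p$ norms of the blocks of $y$. Set
\[
\|y\|=\max\Big\{\|y\|_\circ,\ \max_\omega\Lambda_\omega(y)\Big\}.
\]
This norm is monotone, and $\|y\|_\circ\le\|y\|\le(k+1)r^{k+3}\|y\|_\circ$. The norm $\|\cdot\|_\circ$ has a lower $q$-estimate with constant $1$. For $p=2$ it embeds isometrically in $L_q$, so it satisfies the smoothness inequality with constant $\sqrt{q-1}$ \cite{BCL94}. Hence $\|\cdot\|$ is $(p,q,K)$-regular with $K$ independent of $d$ and $n$.

\paragraph{The Labels.} Draw $\omega$ uniformly. For each $(j,l,a)$, define a \emph{mark} $M_j(l,a)\in\F_r$. It equals $g_{j-1}(l)$ if $a=w_j(l)$, and it is a fresh uniform symbol otherwise. Put
\[
z_j=\mathbf 1[j=k],\qquad\beta_j=z_j+1+\mathbf 1[j=0],\qquad\text{so that }\sum_j\beta_j=k+3.
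\]
The label of row $(j,f_j,l,a,t)$ is $\beta_j$ if $t=M_j(l,a)$, and $z_j$ otherwise. All other blocks have label $0$.

\paragraph{The Optimum Is Close to $1$.} Let $x_{j,a}=E_{f_j}y_{j,a}$, where $y_{j,a}(l)$ is $(z_j+1)\mathbf 1[a=w_j(l)]$ minus its average over the first symbol of $a$. This $x$ is feasible, $|y_{j,a}|\le2$, and the subtracted average is at most $2/r$. By Lemma~\ref{lem:blocks},
\[
\|Ax-b\|_\circ\le\frac1r\big((k+1)(5^q+(2q)^q)\big)^{1/q}\le1.
\]

Consider another key $\omega'$. For fixed $j$ and fixed words $g'_{j-1},\dots,g'_k$, count the positions $l$ at which $M_j(l,w'_j(l))$ is fresh and equals $g'_{j-1}(l)$. The count exceeds $2n_{j-1}/r$ with probability at most $e^{-2n_{j-1}/r^2}$. There are at most $r^{(k+2)n_{j-1}/r^4}$ choices of these words. So with probability at least $9/10$, no count on any level is this large. Assume this.

If $f'_j\ne f_j$, level $j$ contributes at most $r^{k+1}\cdot2q/h_j\le1/r$ to $\Lambda_{\omega'}(Ax-b)$, for large $d$. If $f'_j=f_j$, the distance of the codes gives the following contributions, up to $O(1/r)$.
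\begin{center}
\begin{tabular}{l|c|c|c}
case&label&value of $Ax$&contribution\\\hline
$w'_j=w_j$ and $g'_{j-1}=g_{j-1}$&$\beta_j$&$z_j+1$&$\mathbf 1[j=0]$\\
$w'_j=w_j$ and $g'_{j-1}\ne g_{j-1}$&$z_j$&$z_j+1$&$1$\\
$w'_j\ne w_j$&$z_j$&$0$&$\mathbf 1[j=k]$
\end{tabular}
\end{center}
Let $i$ be the largest index with $g'_i\ne g_i$. Only level $\min\{i+1,k\}$ can contribute $1$, or only level $0$ if there is no such $i$. Therefore $\OPT\le1+O((k+1)/r)$.

\paragraph{The Algorithm Pays Nearly $k+3$.} Fix a set of $m$ queries, where $m$ is a small constant times $d^{e_k}$. Let $J_j$ be the set of positions $l$ that occur in queried rows of block $f_j$, and let $J_{k+1}=\emptyset$. For $j\ge1$, we have $\E|J_j|\le m/\lfloor h_j^q\rfloor$. By \eqref{eq:balance} and the choice of $n_{-1}$, with probability at least $9/10$ we have $|J_j|\le cn_{j-1}/2$ for all $j\le k$. Condition on such blocks $f_0,\dots,f_k$, and reveal them. Also reveal
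\[
D_j=(M_j(l,a))_{l\in J_j,\,a}\qquad(0\le j\le k).
\]
These determine the algorithm's output $\hat x$.

The symbols of $g_{j-1}$ on $J_j$ are uniform. So $D_j$ is uniform and independent of $(g_{\ge j},D_{>j})$. By induction on $j$, the whole tuple $(D_0,\dots,D_j)$ is independent of $(g_{\ge j},D_{>j})$. Moreover, $D_{>j}$ depends on $g_j$ only through its symbols on $J_{j+1}$. It follows that, given $D_0,\dots,D_k$ and $g_{>j}$, the symbols $g_j(l)$ for $l\in\mathbb Z_{n_j}\setminus J_{j+1}$ are uniform and pairwise independent.

Under this conditioning, consider for such $l$ the pairwise independent variables
\[
Y_l=\min\big\{\,|\beta_j-(\Pi_{f_j}\hat x_{j,w_j(l)})(l)|,\ r\beta_j\big\}.
\]
We claim that $\E Y_l\ge\beta_j$. If the cap is reached for one of the $r$ values of $g_j(l)$, that value alone suffices. Otherwise the claim follows from Jensen's inequality and the zero-sum constraint.

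By Chebyshev's inequality, the average of the $Y_l$ is at least $\beta_j-1/r$, except with probability $O(r^4/n_*)$. Since $|J_{j+1}|\le n_j/r$, level $j$ then contributes at least $\beta_j-O(1/r)$ to $\Lambda_\omega(A\hat x-b)$. Altogether, with probability at least $7/10$,
\[
\|A\hat x-b\|\ge k+3-O((k+1)/r)>\alpha\cdot\OPT.
\]
This proves (b).

For (c), take $k=0$, $p=q=2$, and $u=0$. There is one block, $n=r^2n_{-1}$, and $\|\cdot\|_\circ$ is a multiple of $\ell_2$. Given $g_0$, the marks at any $cn_{-1}$ positions are uniform. So the transcript of any adaptive algorithm with at most $cn_{-1}$ queries is independent of $g_0$, and the same estimate applies.
\end{proof}

\subsection{The Zero--One Law}\label{sec:zo}

The following argument extends the $\ell_p$ lower bound of \cite{MMWY22}.

\begin{lemma}\label{lem:needle}
Let $y_1,\dots,y_N$ be disjointly supported unit vectors for a monotone norm. Suppose that Euclidean unit vectors $a_1,\dots,a_N\in\R^d$ satisfy $|\ip{a_i}{a_j}|\cdot\|\sum_ly_l\|\le1/(2\alpha)$ for $i\ne j$. Then Problem~\ref{prob} needs at least $N/2$ queries, even adaptively.
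\end{lemma}
\begin{proof}
Let $Ax=\sum_i\ip{a_i}xy_i$ and $b=\pm y_I$, with a random index and sign. Taking $x=\pm a_I$ shows that $\OPT\le1/(2\alpha)$. So $\ip{a_I}{\tilde x}$ has the correct sign for every $\alpha$-approximation $\tilde x$. An algorithm with fewer than $N/2$ queries misses the support of $y_I$ with probability at least $1/2$. It then errs with probability at least $1/2$.
\end{proof}

For $\ell_q$, take coordinate vectors $y_i$, and let the $a_i$ be normalized indicators of the graphs in Lemma~\ref{lem:blocks}, with $h=\Theta(\sqrt d)$. Using $N=\lfloor(h/2\alpha q)^q\rfloor$ graphs gives the bound $\Omega(d^{q/2})$ for every constant $\alpha$.

\begin{proof}[Proof of Theorem~\ref{thm:zo}]
We use a classical dichotomy for lattices \cite[Section 1.f]{LT79}, and include its proof. Suppose that for every $N$ there are $N$ disjointly supported unit vectors whose sum has norm at most $2$. There are $2^{\Omega(d/\alpha^2)}$ unit vectors in $\R^d$ with inner products at most $1/(4\alpha)$ in absolute value. So Lemma~\ref{lem:needle} gives the second case.

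Otherwise, for some $N\ge2$, any $N$ disjoint vectors of norm at least $1$ have a sum of norm at least $2$. By induction, any $N^u$ such vectors have a sum of norm at least $2^u$. So in any partition of a vector $y$, the $i$th largest piece has norm at most $2i^{-1/\log_2N}\|y\|$. This gives a lower $q$-estimate with $q=2\log_2N$ and $K=3$. Theorem~\ref{thm:main}(a) with $p=k=1$ gives the first case. The same theorem applies to any norm with a lower $q$-estimate, and the two cases exclude each other.
\end{proof}

\subsection{Relative Error Characterizes $\ell_p$}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Normalize so that coordinate vectors have norm $1$. For a finitely supported $z$, consider $f(y)=\|y\|$ and $g(y)=\|(y,z)\|$ on $\R^2$.

Suppose that for some $z$, the functions $f$ and $g$ have no common minimizer on some line $y_0+\R a$. By compactness, for some $\eps>0$ no point of the line is $(1+\eps)$-optimal for both. Let $A$ be the column $(a,0,\dots,0)$. Let $b$ be $(-y_0,0,\dots,0)$, either unchanged or with $z$ inserted in a random one of $\Omega(n)$ disjoint slots among the zero rows. A $(1+\eps)$-approximation distinguishes these two cases, which takes $\Omega(n)$ queries.

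Now suppose that a common minimizer always exists. At any point $y\ne0$ where both functions are differentiable, $\nabla g$ is a multiple of $\nabla f$. Otherwise some $a$ has $\ip{\nabla f}a>0>\ip{\nabla g}a$, and by convexity their minimizers on $y+\R a$ lie on opposite sides of $y$.

Let $c(\varphi)$ parametrize the unit circle of $f$ by angle. The map $(t,\varphi)\mapsto tc(\varphi)$ is locally bi-Lipschitz for $t>0$, so $\partial_\varphi g(tc(\varphi))=0$ almost everywhere. By Fubini's theorem and continuity, $g$ is constant on every circle of $f$. Thus $\|(y,z)\|=\|(\|y\|,z)\|$ for all $y\in\R^2$ and all $z$. By induction this holds for $y$ of any length.

We finish as in Bohnenblust's theorem \cite{Boh40}. The norm $N(m)$ of a vector of $m$ ones is nondecreasing and satisfies $N(mm')=N(m)N(m')$. So $N(m)=m^\gamma$ for some $\gamma\in[0,1]$. If $\gamma>0$, then $\|(m_1^\gamma,\dots,m_l^\gamma)\|=(\sum_im_i)^\gamma$ for all positive integers $m_i$. By homogeneity and continuity the norm is $\ell_{1/\gamma}$, which is excluded.

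If $\gamma=0$, the norm is $\ell_\infty$. Let $A$ be the all-ones column, and let $b$ be a random signed coordinate vector. Any approximation with factor below $2$ reveals the sign, which again takes $\Omega(n)$ queries.
\end{proof}

\end{document}
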